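# Random Saturated Linear Recurrent Neural Networks with Infinite Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study saturated linear networks of $n$ cells whose weights are a fixed self-excitation $s>1$ plus independent Gaussian variables of variance $g^2/n$. Given any finite network and any accuracy, we show that for large $g$, with probability tending to one, a copy of it runs on an attracting face of the state cube. Nothing is trained: the initial configuration alone selects the copy. We deduce that, for $g$ above a threshold depending only on $s$, the random network has infinitely many stable periodic orbits with probability tending to one.

## 1 Introduction

A recurrent network stores information in its attractors, so their number is a natural measure of its memory. For saturated linear cells, Botelho [4] proved that a finite set of stationary configurations has at most $3^n-2^n+1$ elements, and characterized the weights that attain this bound. The networks of infinite capacity found there contain segments of fixed points, which cannot correct an error along the segment. Periodic orbits are also proposed in [4] as memories, and the bound does not apply to them. We ask whether a network chosen at random has finitely or infinitely many stable ones.

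One would expect finitely many. Smooth maps can have infinitely many sinks [15], but Palis conjectured that this is exceptional [16]. Berger [2] and Berger and Biebler [3] showed that it is typical in certain generic families, which does not decide the matter for a given family. For continuous piecewise linear maps, the mechanism of [17, 18] has codimension three. Chawanya [5] described a persistent mechanism for flows with invariant coordinate planes.

Networks with weights of variance $g^2/n$ were studied in [19], and self-excitation was added in [20]. For smooth cells in continuous time, mean field theory and simulation find long chaotic transients and exponentially many stable fixed points [20]; see also [13]. Random networks are known to approximate prescribed ones after connections are pruned [12] or biases are trained [22].

First, we show that neither operation is needed. A random network contains a copy of any prescribed small network on a face of its cube (Theorem 3.1). The direct connections between the cells of the copy tend to zero, and its effective weights are produced by a population of relay cells. Next, we construct an open set of small networks with infinitely many stable periodic orbits (Theorem 4.1). Together these give our main conclusion: at strong coupling, infinite capacity has probability tending to one (Theorem 4.2).

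Several ideas are borrowed. Section 3 uses the moment computation for asymmetric networks [8], Frieze's combination of second moments with concentration [6], an inequality of Kashin type [9], and discrepancy theory [11]. Section 4 uses the planar coding of tapes [14], self-simulation [7], cancellation of systematic errors by composite operations [10], and the cohomological approach to rigidity [21].

## 2 Basic Definitions and Notation

Let $\mathcal H_n=[0,1]^n$ and $\sigma(t)=\min(1,\max(0,t))$, applied coordinatewise. The network with weights $W$ and biases $b$ is the map
$$T_{W,b}(\mathbf x)=\sigma(W\mathbf x+b)$$
of $\mathcal H_n$. The model of [4] is $T_W=T_{W,0}$.

**Definition 2.1** *A periodic orbit is* stable *if it is asymptotically stable. In this paper the* capacity *of a network is its number of stable periodic orbits.*

**Definition 2.2** *The* random network *with parameters $s,g$ is $T_W$ with*
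$$W=sI+V,\qquad V=gG/\sqrt n,$$
*where $G$ has independent standard Gaussian entries.*

"With high probability" means with probability tending to one as $n\to\infty$, all other parameters being fixed. For example, $\|V\|\le3g$ with high probability.

**Definition 2.3** *$T_W$* contains *the $m$-cell network $T_{M,b}$ if there is $\mathbf x\in\{0,1\}^{n-m}$ such that*
$$T_W^2(\mathbf z,\mathbf x)=(T_{M,b}(\mathbf z),\mathbf x)\quad\text{for all }\mathbf z\in\mathcal H_m,$$
*and $T_W^2$ maps a neighborhood of the face $\mathcal H_m\times\{\mathbf x\}$ into that face.*

Each stable periodic orbit of $T_{M,b}$ then gives one of $T_W$, and this correspondence is at most two to one.

## 3 Networks Contained in a Random Network

We need three Lemmas. The first says that every solution of the mean field equations is approximately realized, whether or not it is dynamically stable.

**Lemma 3.1** *Let $\mathbf h\sim N(0,\Sigma)$ in $\mathbb R^2$, with $\Sigma$ positive definite, and let $\ell$ be an independent random label from a finite set. Let $\Psi(\mathbf h,\ell)\in\mathbb R^2$ be measurable, take finitely many values, and satisfy $\Sigma=\gamma^2\,\mathbb E[\Psi\Psi^T]$. Let $\omega\ge0$ be measurable, of polynomial growth, with $\mathbb E\,\omega(\mathbf h)>0$.*

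*Let $V$ be a $k\times k$ matrix of independent centered Gaussians with common variance $(\gamma^2+o(1))/k$, and let $\ell_1,\dots,\ell_k$ be independent copies of $\ell$, independent of $V$. With high probability there are $k\times2$ matrices $H,X$, with rows $X_i=\Psi(H_i,\ell_i)$, such that*
$$\|VX-H\|_F=o(\sqrt k),\qquad \sum_i\omega(H_i)\le3k\,\mathbb E\,\omega(\mathbf h),$$
*and the frequencies of the pairs $(X_i,\ell_i)$ converge to the law of $(\Psi,\ell)$.*

**Proof:** Condition on the labels. Fix counts of the pairs (value, label) with the required limiting frequencies, giving count zero to pairs of probability zero. Call an array $X$ with these counts a solution if $X_i=\Psi((VX)_i,\ell_i)$ for all $i$.

The rows of $VX$ are independent Gaussians. Their covariance tends to $\Sigma$ and depends only on the counts. Hence the expected number of solutions is the probability that one such Gaussian sample, passed through $\Psi$, has the prescribed counts. By Stirling's formula this is $e^{-o(k)}$.

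Given that $X$ is a solution, $\sum_i\omega((VX)_i)$ has mean $(1+o(1))k\,\mathbb E\,\omega$. By Markov's inequality, the number $Z$ of solutions obeying the bound on $\omega$ also has mean $e^{-o(k)}$.

The same counting identity applies to pairs of arrays. The expected number of pairs of solutions with given joint counts is a probability, hence at most one. There are polynomially many joint counts, so $\mathbb EZ^2\le k^{O(1)}$ and $\mathbb P(Z>0)\ge e^{-o(k)}$.

By Gaussian concentration, $V$ is with high probability within Frobenius distance $o(1)$ of a matrix $V'$ for which $Z>0$. Take a solution $X$ counted for $V'$, and put $H=V'X$. ◇

**Lemma 3.2** *Let $\theta>0$ be below a suitable absolute constant. Let $G'$ be a standard Gaussian matrix with $n$ columns and at most $n$ rows. Let $\mathcal S\subset\mathbb R^n$ be a fixed union of at most $\binom{2n}{\lfloor\theta^2n\rfloor}$ subspaces of dimension at most $\theta^2n$. With high probability, for every unit vector $v\in\mathcal S$, at most $\theta n$ coordinates of $G'v$ have modulus below $\theta^2$.*

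**Proof:** The unit vectors of $\mathcal S$ have a $\theta^3$-net of size $\exp(O(n\theta^2\log(1/\theta)))$. For a point of the net, the probability that $\theta n/2$ coordinates have modulus below $2\theta^2$ is at most $(4e\theta)^{\theta n/2}$, so a union bound applies. Since $\|G'\|\le3\sqrt n$, replacing $v$ by its net point changes at most $9\theta^2n\le\theta n/2$ coordinates by $\theta^2$ or more. ◇

We use the following theorem of Lovett and Meka [11]. Given $v_j\in\mathbb R^k$, $z^0\in[-1,1]^k$ and $\lambda_j\ge0$ with $\sum_je^{-\lambda_j^2/16}\le k/16$, there is $z\in[-1,1]^k$ with at least $k/2$ coordinates equal to $\pm1$ and $|\langle v_j,z-z^0\rangle|\le\lambda_j\|v_j\|_2$ for all $j$. Their coordinates are arbitrarily close to $\pm1$, and this form follows by compactness.

**Lemma 3.3** *Let $Q$ have $2n$ rows and at most $\phi n$ columns, $\phi\le1$. Suppose that within each row the entries are independent centered Gaussians of variance at most $K^2/n$. With high probability, every $z^0$ with entries in $[0,1]$ can be rounded to a zero-one vector $z$ with $\|Q(z-z^0)\|_\infty\le CK\phi^{1/3}$, where $C$ is absolute.*

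**Proof:** By the chi-square tail bound and a union bound, every row restricted to any $k$ columns has norm $O(K\sqrt{(k/n)\log(en/k)})$. When $k$ coordinates are still fractional, apply the quoted theorem to them with $\lambda_j=4\sqrt{\log(32n/k)}$. This fixes at least half of them and costs $O(K(k/n)^{1/3})$ in each row. Sum the geometric series. ◇

**Theorem 3.1** *Let $s>1$, and let $\mathcal O$ be a nonempty open set of pairs $(M,b)\in\mathbb R^{m\times m}\times\mathbb R^m$. There is $g_0$ such that, for every $g\ge g_0$, the random network with high probability contains $T_{M',b'}$ for some $(M',b')\in\mathcal O$.*

**Proof:** Fix $(M,b)\in\mathcal O$, and put $c=(s-1)/2$ and $\Delta=g^{-1/2}$. The positive constants $C,c_1$ may change from line to line but do not depend on $g$ or $n$. We take $g$ large and then let $n\to\infty$. Split the cells into $\mathbf A=\{1,\dots,m\}$, a reserve $\mathbf R$ of $\lfloor g^{-10}n\rfloor$ cells, and the bulk $\mathbf B$.

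*Step 1. Sufficient conditions.* We seek a vertex $\mathbf x$ and a set $\mathbf P\subset\mathbf B$ of relay cells, with $\mathbf x=0$ on $\mathbf A\cup\mathbf P$. Let $\Pi$ be the coordinate projection onto $\mathbf P$, and define
$$Lh=(h,V\Pi h),\qquad (h,d)=LV\mathbf x.$$
A *target* is a vector $\mathbf t=(h^*,d^*)\in\mathbb R^{2n}$ satisfying the following conditions.

| cell $i$ | $h_i^*$ | $d_i^*$ |
|---|---|---|
| in $\mathbf A$ | $=-2s$ | $=2s+b_i$ |
| in $\mathbf P$ | in $[\Delta,2\Delta]$ | $\le-3(1+s)\Delta$ |
| other, $x_i=1$ | $\ge-5c/4$ | in $[-c/2,c/2]$ |
| other, $x_i=0$ | $\le-3c/4$ | in $[-c/2,c/2]$ |

It suffices to arrange that:

(i) $\|LV\mathbf x-\mathbf t\|_\infty\le\Delta/2$ for some target $\mathbf t$;

(ii) the $\mathbf A\times\mathbf A$ block $M'$ of $V\Pi V$ is close to $M$, and the other entries in the columns $\mathbf A$ are uniformly $o(1)$.

Indeed, let $\mathbf z\in[0,1]^{\mathbf A}$, so that $\|V\mathbf z\|_\infty=o(1)$. By (i),
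$$T_W(\mathbf x+\mathbf z)=\mathbf x+\Pi(h+V\mathbf z).$$
At the next update a relay cell receives $(1+s)h_i+d_i+o(1)<0$. A cell outside $\mathbf A\cup\mathbf P$ receives $sx_i+h_i+d_i+o(1)$ and keeps its state, since $s=1+2c$. The cells of $\mathbf A$ receive exactly $M'\mathbf z+b'$, where $b'=(h+d)_{\mathbf A}$ is within $\Delta$ of $b$. All the saturations used are strict, which gives the neighborhood in Definition 2.3.

*Step 2. The relay cells.* For $i\in\mathbf B$ let $u_i=(G_{ai})_{a\in\mathbf A}$ and $v_i=(G_{ia})_{a\in\mathbf A}$. For $1\le j\le m$ let $O_j$ be a small symmetric neighborhood of the two points $\pm(\frac{7m}3Me_j,e_j)$. We take these sets disjoint and independent of $g$.

If $(u_i,v_i)\in O_j$, toss an independent coin to decide whether $i$ receives label $j$. Choose the coins so that each label $j$ has overall probability $p/m$, which is possible for all small $p$. The remaining cells receive label $0$.

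Put $\gamma^2=g^2(1-g^{-10})$ and $\Sigma=\mathrm{diag}(\gamma^2q,\Delta^2)$, with $q\in[1/4,3/4]$. The event
$$\mathcal E=\{\Delta\le h\le2\Delta,\ d\le-3(1+s)\Delta\}$$
has probability of order $\Delta/g$ under $N(0,\Sigma)$. Let $\bar h$ be $h$ rounded to a multiple of $e^{-g}$, and define
$$\Psi(h,d,\ell)=\begin{cases}(0,\bar h)&\text{if }\mathcal E\text{ holds and }\ell\ne0,\\ (1_{h>-c},0)&\text{otherwise.}\end{cases}$$
The off-diagonal equation in $\Sigma=\gamma^2\mathbb E[\Psi\Psi^T]$ holds automatically. The other two are
$$\gamma^2p\,\mathbb E[\bar h^2;\mathcal E]=\Delta^2,\qquad q=\mathbb P(h>-c)-p\,\mathbb P(\mathcal E).$$
The first defines $p=O(g^{-1/2})$ continuously in $q$. The right side of the second is then $1/2+O(1/g)$, so it has a solution $q$.

Apply Lemma 3.1 to the $\mathbf B\times\mathbf B$ block of $V$, with $\omega=d^21_{|d|>c/2}$. Note that $\mathbb E\,\omega\le e^{-c_1g}$. Choose $H$ and $X=(\mathbf x^0,\mathbf y^0)$ using only this block and the labels. Extend $\mathbf x^0,\mathbf y^0$ by zero, and let $\mathbf P$ be the support of $\mathbf y^0$.

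The labels $1,\dots,m$ are asymptotically equally frequent in $\mathbf P$. Also $g^2|\mathbf P|/n$ tends to $\Delta^2/\mathbb E[\bar h^2\mid\mathcal E]$, which tends to $3/7$ as $g\to\infty$. Thus
$$M'=\frac{g^2}n\sum_{i\in\mathbf P}u_iv_i^T$$
is as close to $M$ as we wish, if the $O_j$ are small and $g$ is large.

Given the labels and all other entries of $G$, the pairs $(u_i,v_i)$ are independent and symmetric, and are bounded for $i\in\mathbf P$. Hoeffding's inequality therefore bounds the other entries in (ii) by $O_g(\sqrt{\log n/n})$. This proves (ii). The same independence shows that $V\mathbf x^0$ and $V\mathbf y^0$ have bounded second moments on $\mathbf A$.

*Step 3. An approximate solution of (i).* For $i\in\mathbf B$ take $(h_i^*,d_i^*)=H_i$. For $i\in\mathbf R$ take $((V\mathbf x^0)_i,(V\mathbf y^0)_i)$; these pairs are independent Gaussians with covariance tending to $\Sigma$. In both cases, if $i\notin\mathbf P$ and $|d_i^*|>c/2$, reset $d_i^*$ to zero. On $\mathbf A$ use the table.

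We have $\|L\|\le4g$ and $\|\Pi V\mathbf x^0-\mathbf y^0\|_2\le(e^{-g}+o(1))\sqrt n$. Together with the bound on $\omega$, this gives
$$\|LV\mathbf x^0-\mathbf t\|_2\le e^{-c_1g}\sqrt n.$$
Let
$$\mathbf R_1=\{i\in\mathbf R:h_i^*>-3c/4\},\qquad \mathbf F=\{i\in\mathbf R:-5c/4\le h_i^*\le-3c/4\}.$$
Then $|\mathbf F|\ge c_1g^{-11}n$, and $\mathbf t$ is a target for every vertex
$$\mathbf x=\mathbf x^0+1_{\mathbf R_1}+z,\qquad z\in\{0,1\}^{\mathbf F}.$$

The columns $\mathbf R$ of $V$ are independent of $L,\mathbf t,\mathbf R_1$ and $\mathbf F$. Each coordinate of $LV(1_{\mathbf R_1}+\frac121_{\mathbf F})$ is therefore Gaussian, with standard deviation at most $4g^{-3}$. By Gaussian tails and concentration, this vector is within Euclidean distance $e^{-g}\sqrt n$ of $[-g^{-2},g^{-2}]^{2n}$. Hence
$$LV(\mathbf x^0+1_{\mathbf R_1}+\tfrac121_{\mathbf F})=\mathbf t+r+r',\qquad \|r\|_\infty\le g^{-2},\quad\|r'\|_2\le e^{-c_1g}\sqrt n.\tag{1}$$

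*Step 4. An exact solution.* Let $Q$ consist of the columns $\mathbf F$ of $LV$. We claim that, with high probability,
$$\|Q^Tu\|_1+\|u\|_1\ge g^{-C}\sqrt n\,\|u\|_2\quad\text{for all }u\in\mathbb R^{2n}.\tag{2}$$
Call $u=(u',u'')$ sparse if it has at most $g^{-24}n$ nonzero coordinates. We have $L^Tu=u'+\Pi V^Tu''$. Apply Lemma 3.2 to $G^T$ and coordinate subspaces, with $\theta=g^{-3}$. For sparse $u$, at least $|\mathbf P|-2g^{-3}n\ge n/(4g^2)$ coordinates of $L^Tu$ have modulus at least $g^{-5}\|u''\|_2/\sqrt n$. Since also $\|u'\|_2\le\|L^Tu\|_2+3g\|u''\|_2$, we obtain $\|L^Tu\|_2\ge g^{-C}\|u\|_2$.

Apply Lemma 3.2 again, with $\theta=g^{-12}$, to the transposed columns $\mathbf F$ of $G$ and the images under $L^T$ of the sparse vectors. These columns are independent of $L$. It follows that $\|Q^Tu\|_1\ge g^{-C}\sqrt n\|u\|_2$ for sparse $u$. A general $u$ differs from its largest $\lfloor g^{-24}n\rfloor$ coordinates by a vector of Euclidean norm at most $g^{12}\|u\|_1/\sqrt n$. As $\|Q\|\le12g^2$, (2) follows.

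The left side of (2) is the support function of $\{Qw+w':\|w\|_\infty,\|w'\|_\infty\le1\}$. This convex set therefore contains the ball of radius $g^{-C}\sqrt n$. Consequently
$$-r'=Qw+w',\qquad \|w\|_\infty,\|w'\|_\infty\le g^Ce^{-c_1g}\le g^{-2}.$$
Round $\frac121_{\mathbf F}+w$ to $z\in\{0,1\}^{\mathbf F}$ by Lemma 3.3, with $K=4g^2$ and $\phi=g^{-10}$. By (1),
$$\|LV\mathbf x-\mathbf t\|_\infty\le2g^{-2}+Cg^{-4/3}\le\Delta/2.$$
This is (i). ◇

## 4 Networks with Infinite Capacity

Theorem 3.1 specifies the contained network only up to an open set, so we need an open set of networks of infinite capacity. We build a planar piecewise affine system that simulates itself without loss of accuracy. Each level of the simulation will contribute a stable orbit. The notation of this construction is independent of Section 3.

### 4.1 Machines

Let $\mathbb D=\mathbb Z[1/30]$, and let $\Gamma$ be the group of $2\times2$ matrices over $\mathbb D$ with determinant $\pm1$. Points of the plane are written $v=(x,y)$, and $|v|$ is the maximum norm. Put $J(x,y)=(y,-x)$ and $D_p=\mathrm{diag}(p,1/p)$.

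**Definition 4.1** *A* machine *is a finite directed graph together with a radius $R\ge20$. Each node either has one outgoing edge or is a* test, *with two outgoing edges marked $+$ and $-$. Each edge has a* nominal map *$f_e(v)=a_ev+t_e$, with $a_e\in\Gamma$ and $t_e\in\mathbb D^2$. It also has a* color *$c(e)\in\{0,\dots,4\}$, equal to $4$ exactly when $\det a_e=-1$. The box $K_q$ of a node $q$ is given by $|v|\le R$ and, at a test, also $|x|\le12$.*

Orientation preserving edges have color $0$ unless stated otherwise.

**Definition 4.2** *A* realization *consists of maps*
$$F_e(v)=\exp(\delta_e)A_ev+b_e,\qquad\det A_e=\det a_e,$$
*and, at each test, an affine function $\xi_q$ with $|\xi_q-x|\le1/10$ on $K_q$. We call $\delta_e$ the* defect *of $e$. The* errors *are*
$$\alpha=\max\|A_e-a_e\|,\qquad\beta=\max|b_e-t_e|,\qquad\delta=\max|\delta_e|.$$
*A step from $v$ along an edge leaving $q$ is* legal *if $v\in K_q$ and, for an edge marked $\pm$, $\pm\xi_q(v)\in[1,10]$. A test step is* sharp *if $\pm x\in[3/2,9]$.*

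**Lemma 4.1** *Let $F$ be a realization with all $\xi_q=x$. There is a network such that every nearby network, biases included, executes in three updates each legal step of a realization near $F$, with all $\xi_q=x$. A legal periodic run gives a periodic orbit along which the network is locally affine. The nonzero multipliers of that orbit are those of the run.*

**Proof:** Use a control cell $k_q$ and two pairs of data cells $z_q,z_q'$ for each node. Use control cells $k_e',k_e''$ and a pair $z_e''$ for each edge. An edge $e:q\to r$ is executed as
$$(k_q,z_q)\to(k_e',z_q')\to(k_e'',z_e'')\to(k_r,z_r).$$
In each configuration the listed control cell equals $1$, the listed pair holds $(\frac12,\frac12)+\lambda v$ for the current point $v$, and all other cells equal $0$. Here $\lambda$ is so small that the pairs stay in $[\frac14,\frac34]^2$.

The weights $z_q\to z_q'$ and $z_e''\to z_r$ are identity matrices, and $z_q'\to z_e''$ is the linear part of $F_e$. At a test, the first cell of $z_q$ feeds $k_e'$ with weight $\pm4/\lambda$. Other weights from data cells vanish.

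The column of the active control cell acts as a freely chosen bias. Choose it to supply the constant terms of the next pair, to give the next control cell input $2$ (or $\pm4x$ at a test), and to give all remaining cells negative input. These saturations have a uniform margin and so persist under perturbation. Only two cells are then unsaturated at any time, which proves both assertions. ◇

**Definition 4.3** *Let $\theta$ be affine, with $|\theta(x)-x|\le1/5$ for $|x|\le12$. A machine $\mathcal M'$* simulates *$\mathcal M$ with adjustment $\theta$ if there are nodes $q^*$, invertible affine charts $\phi_q$ with a common linear part, and for each edge $e:q\to r$ a path $e^*$ from $q^*$ to $r^*$, such that:*

1. *The nominal map of $e^*$ is $\phi_rf_e\phi_q^{-1}$.*
2. *If $q$ is a test, its two paths agree up to a test $\hat q$, where each takes the edge of its own sign. The nominal trajectory of $\phi_q(x,y)$ arrives there with first coordinate $\theta(x)$.*
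3. *For $v\in K_q$, the nominal trajectory of $\phi_q(v)$ along $e^*$ has norm at most $R'-1$, and all its other test steps are sharp.*

A realization $F'$ of $\mathcal M'$ and an affine map $\psi$ near the identity *induce* the maps
$$F_e=\phi_r^{-1}\psi^{-1}F'_{e^*}\psi\phi_q.$$
The induced $\xi_q(v)$ is the value of $\xi'_{\hat q}$ at the point reached from $\psi\phi_q(v)$. Defects add along $e^*$.

If the errors of $F'$ and $\psi-\mathrm{id}$ are at most $\varepsilon$, the trajectories are within $O(\varepsilon)$ of the nominal ones. Suppose that $\varepsilon$ is small and that the induced $\xi_q$ obey the bound $1/10$. Then *every legal step of $F$ lifts to a legal path of $F'$*. The branching test is passed by the definition of $\xi_q$, and all other conditions hold with a margin.

### 4.2 Words that Cancel Errors

The group $\Gamma$ acts on $\mathbb R^2\oplus\mathfrak{sl}_2(\mathbb R)$, by multiplication on the first summand and by conjugation on the second. Denote this action by
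$$\rho(a)\in\mathcal R=M_2(\mathbb D)\oplus\mathrm{End}(\mathfrak{sl}_2(\mathbb D)).$$
Let $\mathsf e,\mathsf h,\mathsf f$ be the standard basis of $\mathfrak{sl}_2$, and put $S(t)=I+t\mathsf e$ and $S=S(1)$. Let $\Omega$ be the group of eight signed permutation matrices, so that $\sum_{a\in\Omega}\rho(a)=0$.

Since $\mathbb D$ is Euclidean, elementary matrices generate $SL_2(\mathbb D)$. Hence $\Omega,S,D_2,D_3,D_5$ generate $\Gamma$. The commutator of $D_2$ and $S(t)$ is $S(3t)$, so every element of $SL_2(\mathbb D)$ is a product of commutators.

**Lemma 4.2** *Let $\varepsilon>0$ and $Q\in\mathcal R$. For every large $k$ there are $h_1,\dots,h_k\in\Gamma$, whose first rows have $\ell^1$ norm below $\varepsilon$, with $\sum_i\rho(h_i^{-1})=Q$.*

**Proof:** Put $\tilde\rho=(1,\rho)$. The integer span of $\tilde\rho(\Gamma)$ is a subring of $\mathbb Z\oplus\mathcal R$ containing $\tilde\rho(I)-\tilde\rho(-I)=(0,2I,0)$. Multiplying this by $\tilde\rho(S(t))-\tilde\rho(I)$ and its lower triangular analogue, and taking products, gives the summand $M_2(\mathbb D)$.

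Modulo that summand, $\tilde\rho(S(t))-\tilde\rho(S(-t))=2t\,\mathrm{ad}\,\mathsf e$, and likewise for $\mathsf f$. The products $(\mathrm{ad}\,\mathsf f)^i(\mathrm{ad}\,\mathsf e)^2(\mathrm{ad}\,\mathsf f)^j$, $0\le i,j\le2$, are the nine matrix units, up to units of $\mathbb D$. So the span is all of $\mathbb Z\oplus\mathcal R$.

Call $h$ small if its first row has norm below $\varepsilon$. Any $a\in\Gamma$ is a small matrix times a product of elementary matrices. Multiply their off-diagonal entries by $t$ to obtain $a(t)$, with $a(1)=a$. Then $\tilde\rho(a(t)^{-1})$ is a polynomial in $t$, of some degree $d$. By Newton's difference formula, its value at $1$ is an integer combination of its values at $j/30^r$, $0\le j\le d$. For large $r$ these come from small matrices. Thus the elements $\tilde\rho(h^{-1})$ with $h$ small already span.

Write $(k_0,Q)$ as such a combination, for each $k_0=0,\dots,7$. Replace every term $-\tilde\rho(h^{-1})$ by the seven terms $\tilde\rho((ha)^{-1})$ with $a\in\Omega\setminus\{I\}$. This preserves smallness and adds $(8,0)$. Adding whole $\Omega$-orbits then gives every large $k$. ◇

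Consider a finite alphabet whose letters $\tau$ have values $a(\tau)\in\Gamma$ and unknown errors $E_\tau\in\mathbb R^2\oplus\mathfrak{sl}_2(\mathbb R)$. Words are executed from left to right, so that $a(uw)=a(w)a(u)$. The *frame* of an occurrence of a letter is the value of the prefix before it. For $w=\tau_1\cdots\tau_k$ with frames $h_i$, put
$$E(w)=\sum_i\rho(h_i^{-1})E_{\tau_i}.$$
If each letter is preceded by an erroneous translation, the first component of $E(w)$ is exactly the resulting translation preceding $w$. If each letter has linear part $a(\tau)(I+E_\tau)$, the second component is the corresponding error of $w$, to first order.

Let $\Sigma_0$ be a finite alphabet whose values generate $\Gamma$ as a semigroup.

**Lemma 4.3** *There is a linear function $X$ of the errors of $\Sigma_0$, respecting the two summands, such that every $a\in\Gamma$ is the value of a word $[a]$ over $\Sigma_0$ with $E([a])=\rho(a^{-1})X-X$.*

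**Proof:** Regard $E(w)$ as an element of the $\mathcal R$-module of such linear functions with coefficients in $\mathbb D$. Let $\mathcal N$ be the set of $E(w)$ with $a(w)=I$. It is closed under addition. If $a(w)=a(u\bar u)=I$, then
$$E(uw\bar u)=E(u\bar u)+\rho(a(u)^{-1})E(w).\tag{3}$$
Sum (3) over fixed words $u$ with values in $\Omega\setminus\{I\}$. This gives $n_0\in\mathcal N$ such that $n_0-n\in\mathcal N$ for all $n\in\mathcal N$. Taking $n=2n_0$ gives $-n_0\in\mathcal N$, so $\mathcal N$ is a group. By (3) and Lemma 4.2 it is an $\mathcal R$-submodule.

The quotient by $\mathcal N$ has the form $(\mathbb D^2\otimes Q')\oplus(\mathfrak{sl}_2\otimes Q)$ for $\mathbb D$-modules $Q',Q$. In it, $z(a(w)^{-1})=E(w)$ is well defined and satisfies $z(ab)=z(a)+\rho(a)z(b)$. It suffices to show that $z$ is a coboundary, since a discrepancy in $\mathcal N$ is removed by prefixing a word of value $I$.

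By averaging over $\Omega$, we may assume that $z$ vanishes on $\Omega$. Since $-I$ is central, the first component of $z$ vanishes. Since $D_p$ commutes with $\mathrm{diag}(1,-1)$, we have $z(D_p)=\mathsf h\otimes r_p$. Write $z(S)=(z_1,z_2,z_3)$ in the basis $\mathsf e,\mathsf h,\mathsf f$. Conjugation by $S(t)$ sends this basis to $\mathsf e,\ \mathsf h-2t\mathsf e,\ \mathsf f+t\mathsf h-t^2\mathsf e$. The relation $D_2S=S^4D_2$ therefore gives
$$(4z_1+8r_2,\ z_2,\ z_3/4)=(4z_1-12z_2-14z_3,\ 4z_2+6z_3,\ 4z_3).$$
As $30$ is invertible, $z_3=z_2=0$. The relation $(SJ)^3=I$ now gives $(2\mathsf e-\mathsf h-2\mathsf f)\otimes z_1=0$, so $z(S)=0$. Finally, $D_pS=S^{p^2}D_p$ gives $2p^2r_p=0$. Thus $z$ vanishes on generators. ◇

For any word, also over a larger alphabet, put $\hat E(w)=E(w)+X-\rho(a(w)^{-1})X$. Telescoping gives $\hat E(w)=\sum_i\rho(h_i^{-1})\hat E(\tau_i)$. Call $w$ *perfect* if $\hat E(w)=0$ identically. The change of coordinates determined by $X$ removes the errors of all perfect words at once.

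Now fix a machine $\mathcal U$ of radius $20$. Add to $\Sigma_0$ letters $\iota_0,\dots,\iota_3$ of value $I$, a letter $\iota_4$ of value $\mathrm{diag}(-1,1)$, and a *test letter* $\tau_e$ of value $I$ for each edge $e$ leaving a test.

**Lemma 4.4** *The edges of $\mathcal U$ have perfect words $\nu(e)$, of value $a_e$, with these properties.*

1. *If $e$ leaves a test, $\nu(e)$ begins with $\tau_e$. All other occurrences of test letters, called* dummy *occurrences, have frames whose first row has $\ell^1$ norm at most $1/20$. No word ends with a test letter.*
2. *After one occurrence of $\iota_{c(e)}$ is deleted, the letter counts of $\nu(e)$ do not depend on $e$.*

**Proof:** The matrix $a_ea(\iota_{c(e)})^{-1}$ is a product of commutators. So it is the value of a word $m_e$ over $\Sigma_0$ that has a rearrangement $m_e'$ of value $I$. Fix $h$ with small first row, and form $w_e$ from the following pieces, in order:

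- $\tau_e$, if $e$ leaves a test;
- $[h]$, every other test letter once, and $[h^{-1}]$;
- $\iota_{c(e)}$, then $m_e$, then $m'_{e'}$ for all $e'\ne e$.

These words have all the required properties except perfection.

Write $\hat E(w_e)=\sum_\tau C_{e,\tau}\hat E(\tau)$, with $C_{e,\tau}\in\mathcal R$. The block $[h]\,\tau\,[(a(\tau)h)^{-1}]$ has value $I$ and error $\rho(h^{-1})\hat E(\tau)$. Replacing its middle letter by $[a(\tau)]$ gives a perfect *blank block*. By Lemma 4.2, choose lists $(h_i)$ and $(h_i')$ of equal length with
$$\sum\rho(h_i^{-1})=-\rho(a_e)C_{e,\tau},\qquad\sum\rho(h_i'^{-1})=0.$$
Take their first rows so small that property 1 holds after right multiplication by any $a_{e'}$.

Let $R_{e,\tau}$ consist of the blocks for the $h_i$ and the blank blocks for the $h_i'$. Let $R'_{e,\tau}$ be the same with the lists exchanged. These two words have equal letter counts, and the second is perfect. Append to $w_e$ all $R_{e,\tau}$, and all $R'_{e',\tau}$ with $e'\ne e$. ◇

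### 4.3 Two Simulations

The first simulation improves accuracy, at the price of a larger machine.

**Lemma 4.5** *Some machine $\mathcal M$ simulates $\mathcal U$, with the identity adjustment, as follows.*

1. *A realization of $\mathcal M$ with small errors $\alpha,\beta,\delta$ induces, for a suitable $\psi=\mathrm{id}+O(\alpha+\beta)$, maps with errors $\alpha'=O(\alpha^2)$ and $\beta'=O(\alpha+\delta)$.*
2. *The induced defect of $e$ depends only on $c(e)$. These values are linear in the defects of $\mathcal M$ and can be prescribed arbitrarily.*
3. *The paths $e^*$ have a common length. Each uses a distinguished non-test edge $e_0$ of color $0$ exactly $K\ge1$ times. For $1\le k\le4$, each has $n_k+1_{c(e)=k}$ edges of color $k$. The numbers $K,n_k$ do not depend on $e$.*

**Proof:** We assemble $\mathcal M$ from three devices. Below, $\Lambda$ and $\Lambda_1$ denote large powers of $30$, chosen separately for each use.

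*Switches.* Given a bound on $|v|$ and a number $k$, take addresses $p_i=(0,\Lambda^i)$, $1\le i\le k$. For $i=k,\dots,2$, apply $(x,y)\mapsto(10\Lambda^{-i}y-5,-\Lambda^ix/10)$, test, and undo the map. On outcome $+$, subtract $p_i$ and exit. If all outcomes are $-$, subtract $p_1$ and exit. The point $v+p_i$ reaches exit $i$ as $v$, through sharp tests. Pad all branches to equal length.

*Moves.* There is one shared test $Y$, whose edges are $x\mapsto x\mp2$ on outcome $\pm$. Both lead to a shared return switch. A *call* with matrix $P$ applies $P$, adds its own return address, passes through $Y$ and the switch, and applies $P^{-1}$.

Let $t\in\mathbb D^2$, and let $\lambda$ be a linear form over $\mathbb D$ with $\lambda(t)=-1$. The matrix $a$ with rows $16\lambda$ and $(t_2,-t_1)/16$ has determinant one, and $at=(-16,0)$. A *move* applies $v\mapsto av-(8,0)$, makes four calls with the matrices $P=\mathrm{diag}(\pm1,\pm1)$, and applies $a^{-1}$.

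Suppose $|\lambda(v)-i|\le1/32$ with $i\in\{0,1\}$. The four calls see $|x|$ within $1/2$ of $8,6,4,2$, so they are sharp. Their outcomes are $(2i-1)P_{11}$, and the result is $v+it$.

*Rounds.* A *position* is a node of $\mathcal U$, or an edge $e$ together with a proper nonempty prefix of $\nu(e)$. Number the positions, and put $c_j=(\gamma_j,\Lambda^j)$. Here $\gamma_j=\pm5$ if position $j$ immediately follows a dummy test letter of sign $\pm$, and $\gamma_j=0$ otherwise. At a central node of $\mathcal M$, position $j$ is represented by $z+c_j$, where $z$ is the simulated point multiplied by the current frame. Thus $\phi_q(v)=v+c_q$, and $z$ is bounded independently of $\Lambda$.

A round executes one letter. It consists of an identity edge $e_0$, a fixed sequence of moves, a letter switch, and a final edge $G_\tau$ back to the central node. For an ordinary letter $G_\tau=a(\tau)$, and the edge for $\iota_k$ has color $k$. The two test letters of a test of $\mathcal U$ share one address, and their final edges form a test. The map $G_{\tau_e}$ is translation by $c_j$, where $j$ is the position after the first letter of $\nu(e)$.

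If position $j$ has next letter $\tau$ and next position $j'$, put
$$d_j=p_\tau+G_\tau^{-1}(c_{j'}+t),$$
where $t=t_e$ at the last letter of $\nu(e)$, and $t=0$ otherwise. At a test of $\mathcal U$, both possible next letters give $d_j=p_\tau$.

The moves must carry $z+c_j$ to $z+d_j$. First, for $j$ in decreasing order, use the form $y/\Lambda^j$ to move $c_j$ to $(\Lambda_1^j+(d_j)_1,0)$. Then, again in decreasing order, use $x/\Lambda_1^j$ to move that point to $d_j$. Choose, in this order, $\Lambda$, the letter switch, $\Lambda_1$, the return switch, and the radius of $\mathcal M$. Each move then has $\lambda(v)$ within $1/32$ of $1$ for its own position, and within $1/32$ of $0$ for the others.

A real test letter tests the simulated point itself. A dummy one sees $x$ within $1$ of $\pm5$. We have therefore defined a simulation.

*Errors.* Two rounds with the same letter use the same edges in the same order, except at $Y$. Within a move, the calls $P$ and $-P$ have opposite outcomes and conjugate matrices in the same way. Hence the defect of a round depends only on its letter, and so does the first order error of the product of its matrices $A_e$. Assertions 2 and 3 follow from the letter counts in Lemma 4.4. The defects can be prescribed through the final edges of $\iota_0,\dots,\iota_4$.

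Write $X=(X_1,X_2)$. Since the words are perfect, conjugation by $I+X_2$ gives $\alpha'=O(\alpha^2)$.

To estimate translations, suppose first that $\alpha=\delta=0$. Write the translations of the two edges of $Y$ as $b_0\pm b$, with $b=(-2\kappa,b')$ and $\kappa=1+O(\beta)$. The part of the four calls that depends on $i$ is
$$(2i-1)\sum_PP_{11}P^{-1}b=(2i-1)(-8\kappa,0).$$
So a move is $v\mapsto v+\kappa it+\text{constant}$, and a round is
$$v\mapsto a(\tau)\bigl(v+\kappa(d_j-c_j)\bigr)+b_\tau,$$
where $b_\tau$ depends only on $\tau$. After conjugation by $v\mapsto\kappa v$, its translation error depends only on its letter. Conjugation by the translation $X_1$ then makes every induced map exactly nominal.

In general, compute $\kappa$ and $X_1$ from the actual translations with nominal linear parts, and put $\psi(v)=\kappa((I+X_2)v+X_1)$. Restoring the actual linear parts changes the induced maps by $O(\alpha+\delta)$. This proves assertion 1. ◇

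The second simulation returns from the larger machine to a fixed one.

**Lemma 4.6** *There is a machine $\mathcal U$ of radius $20$, having edges of all colors and a non-test loop with nominal map $J$ and color $3$, with the following property.*

*Fix a machine $\mathcal M$, a non-test edge $e_0$ of color $0$, and a finite set $\Theta$ of adjustments over $\mathbb D$ whose slopes are units. For every large $N$ there are $L_0,L_1\le N(\log N)^{O(1)}$ such that, for all $\theta\in\Theta$ and integers $0\le m_1,m_2,m_3\le2N$, $\mathcal U$ simulates $\mathcal M$ with adjustment $\theta$, and:*

1. *All the tests $\hat q$ are one node $*$, reached nominally with $|y|\le1/100$.*
2. *For $e\ne e_0$, the path $e^*$ has length $L_0$. All its edges have color $0$, except for one of color $c(e)$.*
3. *The path $e_0^*$ has length $L_1$. It has $m_k$ edges of color $k$ for $k=1,2,3$, and none of color $4$.*

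**Proof:** Let $B=900$. A tape $c\in\{\pm1\}^\ell$ and a register $u\in\mathbb R^2$, with $|u|\le15$, are stored as the point
$$\Bigl(u_1,\ 5\sum_{i=1}^\ell c_iB^{-i}+B^{-\ell-1}u_2\Bigr).$$
A *pass* first applies $J$. Then, for $i=1,\dots,\ell$, it applies $D_B$, reads $c_i$ by a test, and adds $(-5c_i,5c_i')$. Finally it applies $D_B$ once more. The tests have $|x-5c_i|<1/10$, and all norms stay below $16$. The result stores the reversed tape $c'$ and the register $Ju$. If each digit is written one step late, using one more $D_B$, the register becomes $D_BJu$ instead.

Blocks of digits can encode any finite tape alphabet, including end markers, and a block can be written by a single translation after it has been read. A finite control making passes can therefore run a Turing machine confined to the tape. A multiple of four passes leaves the register unchanged.

Between such computations, the control can execute these instructions on the register:

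- $J$ and $D_B^{\pm1}$, by passes;
- $u_2\mapsto u_2\pm B^\ell u_1$, by the edge $y\mapsto y\pm x/B$;
- $u_1\mapsto u_1\pm1$ and $u_1\mapsto-u_1$, by single edges;
- an identity edge of any color $0,\dots,3$;
- a test of $u_1$, at a node $*$ with two identity edges.

A *program* is a finite flowchart whose lines hold an instruction, a repetition count in binary, and their successors. Let $\mathcal U$ be an interpreter for programs written on the tape, together with the required loop at a separate node. We use a standard clocked interpreter [1], slowing passes by identity edges where necessary. Each execution of an instruction then takes the same number $\ell^{O(1)}$ of edges. The interpreter clears its workspace and restores the orientation of the tape, so that the tape at the start of a line depends only on the program and the line.

To simulate $\mathcal M$, take $\ell$ even and let the register hold $B^{-\ell}v$. Executing $D_B^{-k}$, the shear instruction, and $D_B^k$, with $k=\ell/2+j$, performs $y\mapsto y\pm B^{-2j}x$ on $v$. With $J$, these shears generate $SL_2(\mathbb D)$.

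Executing $D_B^{\ell-j}$, $u_1\mapsto u_1\pm1$, and $D_B^{j-\ell}$ performs $x\mapsto x\pm B^j$. We choose $B^j$ larger than the current bound on $|x|$. Commutators of these translations with shears, together with $J$, give all translations in $\mathbb D^2$. Thus each $f_e$ can be programmed, using the reflection once if $c(e)=4$ and otherwise not at all.

At a test, with $\theta$ of slope $\lambda$, apply $(x,y)\mapsto(\theta(x),y/\lambda)$, then $D_B^\ell$. Test at $*$, undo both maps, and apply $f_e$. For large $\ell$ the register stays within norm $15$ throughout, and property 1 holds.

Pad all edges to a common number $O(\ell)$ of instructions. Add $6N$ identity instructions to $e_0$, with $m_k$ of them of color $k$. The program has boundedly many lines and repetition counts $O(\ell+N)$. It therefore fits, with its workspace, on a tape of length $\ell$ of order $\log^2N$. ◇

### 4.4 Infinitely Many Stable Orbits

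**Theorem 4.1** *For some $m$ there is a nonempty open set of pairs $(M,b)\in\mathbb R^{m\times m}\times\mathbb R^m$ for which $T_{M,b}$ has infinite capacity.*

**Proof:** Take $\mathcal U$ from Lemma 4.6, and then $\mathcal M,e_0,K,n_k$ from Lemma 4.5.

In any realization of $\mathcal U$ we have $\xi_*=\lambda_0x+\lambda_1y+\lambda_2$, with
$$12|\lambda_0-1|+20|\lambda_1|+|\lambda_2|\le1/10.$$
The units of $\mathbb D$ are dense in $\mathbb R$. By compactness there is a finite set $\Theta$ of adjustments which, for each such $\xi_*$, contains a $\theta$ with
$$|\xi_*(\theta(x),y)-x|\le1/50\quad\text{for }|x|\le12,\ |y|\le1/100.\tag{4}$$
Fix a large $N>K$, and afterwards a small $\eta_*>0$. Call a realization of $\mathcal U$ *good* if its defects have the form $\delta_e=d+\eta_{c(e)}$, where $\eta_0=0$, $\eta_1=\eta\in(0,\eta_*)$, and
$$N\eta<\eta_2<2N\eta,\qquad N\eta<-\eta_3<2N\eta,\qquad|\eta_4|<\eta,$$
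$$|d|\le K\eta,\qquad\alpha\le\eta,\qquad\beta\le\sqrt\eta.$$

*A good realization induces another.* Apply Lemma 4.6 with $\theta$ as in (4) and $\psi=\mathrm{id}$, and then Lemma 4.5. Only finitely many programs are involved, so all constants are uniform. The intermediate realization of $\mathcal M$ has $\alpha,\delta=O(\eta)$ and $\beta=O(\sqrt\eta)$. The new realization of $\mathcal U$ therefore has
$$\alpha'=O(\eta^2)\le\eta,\qquad\beta'=O(\eta)\le\sqrt\eta.$$
At both stages the test functions are within $1/50+O(\sqrt\eta)\le1/10$ of $x$, so legal steps lift.

The new defects are exactly $d'+\eta_{c(e)}$, with the same $\eta_k$ and
$$d'=K\bigl(Y+m_1\eta_1+m_2\eta_2+m_3\eta_3\bigr),\qquad KY=Ld+\sum_kn_k\eta_k.$$
Here $L$ is the common length of the composite paths. It satisfies $2\le L\le N(\log N)^{O(1)}$ and does not depend on $\theta$ or the $m_k$. Thus $|Y|\le N^2\eta$ for large $N$. A choice of $m_2,m_3\le N$ brings the bracket into $(-2N\eta,0]$, and a choice of $m_1\le2N$ then brings it into $(-\eta,0]$. So $|d'|\le K\eta$, and the new realization is good.

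*An open set of networks induces good realizations.* By Lemma 4.5, there is a realization of $\mathcal M$ with $\alpha=\beta=0$, $\delta=O(\eta)$ and $\xi_q=x$ that induces a good realization with all inequalities strict. Apply Lemma 4.1 to it. By assertions 1 and 2 of Lemma 4.5, every nearby network also induces a good realization $F^0$. Iteration gives good realizations $F^1,F^2,\dots$. The programs chosen may depend on the network. They affect only the configuration at which an orbit starts.

*Each level has a stable orbit.* In $F^k$, the map of the distinguished loop is close to $J$. It has a fixed point near the origin, and nonreal eigenvalues of modulus $\exp(d+\eta_3)$, where
$$-3N\eta<d+\eta_3<0.$$
This fixed point is a legal periodic run. It lifts to a periodic orbit of the network with a period $p_k=p_0L^k$, not necessarily minimal, and with the same nonzero multipliers. The orbit is therefore stable. Its largest Lyapunov exponent lies in $(-3N\eta/p_k,0)$. These exponents are nonzero and tend to zero, so infinitely many of the orbits are distinct. ◇

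Theorem 3.1, applied to this open set, gives our main conclusion.

**Theorem 4.2** *For every $s>1$ there is $g_0(s)$ such that, for every $g\ge g_0(s)$, the probability that*
$$\mathbf x\mapsto\sigma\bigl((sI+gG/\sqrt n)\,\mathbf x\bigr)$$
*has infinitely many stable periodic orbits tends to one as $n\to\infty$.*

### 4.5 Overall Dynamics

The infinitely many orbits in Theorem 4.2 belong to one finite network. Along them, most cells are frozen at $0$ or $1$, a fraction of order $g^{-2}$ alternates between $0$ and the linear range, and $m$ cells carry the stored information.

Theorem 3.1 also transfers any other behavior that occurs on an open set of small networks. Any finite list of such behaviors is present in the same random network, with high probability, once $g$ is large.

The threshold given by our proof is very large, and we make no claim about the size of the basins or the fate of a random initial configuration. The hypothesis $s>1$ supplies the bistable cells used in Section 3. It remains to decide what happens for $s\le1$, and whether for $s>1$ every $g>0$ suffices.
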